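# Sharp limits of the ODE characterization of Kihlstrom–Mirman equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Gennaro Aquino, Desmettre, Havrylenko and Steffensen describe equilibrium consumption under CRRA-CES Kihlstrom–Mirman preferences by an infinite system of ODEs. We determine how much this system implies when it does not terminate. The setting is a Black–Scholes market with positive risk premium, and neither risk aversion nor the elasticity of substitution equals one.

The equations up to order $N$, together with the requirement that the unknowns be moments of a probability law, determine consumption with worst-case error $\exp\{-(1+o(1))(\log N)^2/(\beta T)\}$. Here $T$ is the horizon and $\beta$ is explicit, and the upper and lower bounds match. The moment requirement cannot be replaced by positivity, or by Hankel inequalities of any fixed size: even the full system then has a continuum of solutions that are not equilibria. Finally, the simplest truncations break down within time $O(\log N/N)$ of the terminal date, whereas an explicit Laguerre closure converges on every horizon.

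## 1 Introduction

This paper concerns an investor who ranks consumption plans by

$$
J(t,x,(\pi,c))=\frac1{1-\alpha}\,\mathbb E_{t,x}\bigg[\Big(\int_t^Te^{-\delta(u-t)}c_u^\rho\,du+e^{-\delta(T-t)}X_T^\rho\Big)^{\theta}\bigg],\qquad \theta=\frac{1-\alpha}{\rho}.\tag{1.1}
$$

These are the CRRA-CES preferences of Kihlstrom and Mirman (1974), with risk aversion $\alpha$ and elasticity of intertemporal substitution $1/(1-\rho)$. They are time-inconsistent in general. De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2024; henceforth DDHS) developed an equilibrium theory for them. In a Black–Scholes market, they reduce their extended HJB system to a hierarchy of ODEs in which equation $k$ involves unknown $k+1$.

The hierarchy terminates when $\theta$ is a positive integer, as in their numerical examples. Otherwise it is infinite. This happens, for instance, whenever risk aversion and the elasticity of substitution both exceed one. We ask how far the reduction can be taken in the infinite case.

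Our main result is a lower bound with a matching upper bound. Keep the equations up to order $N$, and require that at each date the unknowns be moments of some probability law. The largest error in the consumption rate compatible with this information is

$$
\exp\Big\{-\frac{2\alpha^2\sigma^2}{\rho^2\lambda^2T}(\log N)^2+O(\log N\log\log N)\Big\},
$$

where $\lambda>0$ is the risk premium and $\sigma$ is the volatility. The error decays faster than every power of $N$ and more slowly than every stretched exponential.

We then show that the moment requirement is essential. Without it, the infinite hierarchy has uncountably many solutions that are not equilibria. They can be chosen positive, with nearly the correct growth in $k$, and with positive definite Hankel matrices of any prescribed size.

Lastly, we turn to computation. If the first omitted unknown is set equal to zero, to one, or to its predecessor, the truncations fail on shorter and shorter horizons as $N$ grows. A closure based on Laguerre polynomials converges, with an error exponent at least one quarter of the one above.

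**Related literature.** Consistent planning goes back to Strotz (1956). For these preferences it was studied in discrete time by Kihlstrom (2009) and Björk, Khapko and Murgoci (2021). The closest work is the revised version of DDHS. It proves that the infinite hierarchy has a solution under boundedness assumptions on its truncations, and gives a sufficient condition for global solvability in the terminating case.

The hierarchy is a nonlinear version of the moment recursion for exponential functionals; see Bertoin and Yor (2005) and Salminen and Vostrikova (2018). The reciprocal of such a functional is a logistic diffusion. Graham and Schenzle (1982) discussed the pitfalls of solving its linear moment equations directly, and Dufresne (2000) used Laguerre expansions for its law.

Combining moment equations with moment constraints is the basis of the bounds of Kuntz et al. (2016), Lamperski et al. (2017), and Dowdy and Barton (2018). Schlosser et al. (2024) give upper bounds on the error of related relaxations on compact domains. Here the state space is unbounded, the dynamics depend on the moments, and the estimate is two-sided. Our spurious solutions adapt the idea behind the example of Tychonoff (1935) for the heat equation. The additional work lies in preserving positivity under the nonlinear feedback.

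**Structure of the paper.** Section 2 introduces the hierarchy and identifies the equilibrium. Section 3 states the main results, and Section 4 treats truncation schemes. Section 5 concludes. The proofs are in the Appendix.

## 2 The CRRA-CES problem

### 2.1 Setup

Fix $T,\lambda,\sigma>0$, $r,\delta\in\mathbb R$, $\alpha\in(0,\infty)\setminus\{1\}$ and $\rho\in(-\infty,1)\setminus\{0\}$. In particular $\theta\ne0$. We write $\mathbb N=\{1,2,\dots\}$. Wealth follows

$$
dX_t=\big(X_t(r+\lambda\pi_t)-c_t\big)dt+X_t\pi_t\sigma\,dW_t .
$$

We call a continuous feedback law $\boldsymbol u=(\pi,c)$ admissible if this equation has a unique strong solution, $\pi$ is bounded, and $c/x$ is bounded above and away from zero. As in DDHS, $\hat{\boldsymbol u}$ is an *equilibrium* if

$$
\liminf_{h\downarrow0}h^{-1}\big(J(t,x,\hat{\boldsymbol u})-J(t,x,\boldsymbol u_h)\big)\ge0
$$

for all $t<T$, $x>0$ and admissible $\boldsymbol u$. Here $\boldsymbol u_h$ follows $\boldsymbol u$ on $[t,t+h)$ and $\hat{\boldsymbol u}$ afterwards.

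Set

$$
\hat\pi=\frac{\lambda}{\alpha\sigma^2},\qquad \beta=\frac{\rho^2\lambda^2}{2\alpha^2\sigma^2},\qquad \eta=\delta-\rho\Big(r+\frac{\lambda^2}{2\alpha\sigma^2}\Big).
$$

We use the remaining time $s=T-t$ and write $m_k(s)=A^{(k)}(T-s)$, where $A^{(0)}=A,A^{(1)},\dots$ are the unknowns in Section 4 of DDHS. Their hierarchy reads

$$
m_k'=(k-\theta)\big[(\beta k+\eta+\rho q)\,m_k-q^\rho m_{k+1}\big],\qquad m_k(0)=1,\tag{$H_k$}
$$

for $k\ge0$, with $q=(m_1/m_0)^{1/(1-\rho)}$. Solutions are always required to have $m_0,m_1>0$. The proposed control is

$$
\boldsymbol u^q(t,x)=(\hat\pi,\;q(T-t)\,x).
$$

Equation $(H_0)$ is equivalent to

$$
m_0(s)=\exp\Big(\theta\int_0^s\big((1-\rho)q-\eta\big)\Big).\tag{2.1}
$$

### 2.2 The equilibrium

For continuous $q>0$ and a Brownian motion $B$, define

$$
\mathcal E_{u,s}=\exp\Big(\sqrt{2\beta}(B_s-B_u)-\int_u^s(\beta\theta+\eta+\rho q)\Big),\qquad I_{u,s}=\int_u^sq(w)^\rho\,\mathcal E_{w,s}\,dw .
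$$

Put $Y_s=I_{0,s}+\mathcal E_{0,s}$ and $M_k^q(s)=\mathbb E[Y_s^{\theta-k}]$. By time reversal, the utility index inside (1.1) under $\boldsymbol u^q$ has the law of $x^\rho Y_{T-t}$. Moreover,

$$
dY_s=\big(q^\rho+(\beta(1-\theta)-\eta-\rho q)Y_s\big)ds+\sqrt{2\beta}\,Y_s\,dB_s .
$$

All real moments of $Y_s$ are finite. By Itô's formula, the $M_k^q$ satisfy the equations $(H_k)$ with $q$ regarded as given.

**Proposition 2.1.** *Exactly one continuous $q_*:[0,T]\to(0,\infty)$ satisfies $q_*^{1-\rho}=M_1^{q_*}/M_0^{q_*}$. For continuous $q>0$, the control $\boldsymbol u^q$ is an equilibrium if and only if $q=q_*$.*

Thus $m_k^*:=M_k^{q_*}$ solves the hierarchy on every horizon.

## 3 What the hierarchy determines

### 3.1 Finitely many equations

**Definition 3.1.** A *moment solution of order $N$* is a family of continuous functions $m_0,\dots,m_{N+1}$ on $[0,T]$ such that:

1. $(H_0),\dots,(H_N)$ hold;
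2. for each $s$ there is a probability measure $\mu_s$ on $(0,\infty)$ with $m_k(s)=\int y^{\theta-k}\mu_s(dy)$ for $0\le k\le N+1$.

Let $e_N$ be the supremum of $\max_{[0,T]}|q-q_*|$ over all such solutions.

If $\theta\in\mathbb N$, the system closes and $e_N=0$ for $N\ge\theta$. The next theorem covers the remaining cases.

**Theorem 3.2.** *If $\theta\notin\mathbb N$, then as $N\to\infty$,*

$$
\log e_N=-\frac{(\log N)^2}{\beta T}+O(\log N\log\log N).
$$

Two consequences are immediate.

**Corollary 3.3.** *Let $\theta\notin\mathbb N$. The least order $N_\varepsilon$ with $e_{N_\varepsilon}\le\varepsilon$ satisfies $\log N_\varepsilon\sim\sqrt{\beta T\log(1/\varepsilon)}$ as $\varepsilon\downarrow0$. Also, $m^*$ is the only solution of the hierarchy that is a moment solution of every order.*

For the second statement, note that $q$ determines $m_0$ by (2.1), and then every $m_k$ recursively.

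**Remark 3.4.** The solution constructed for the lower bound agrees with $m_0^*,\dots,m_{N+1}^*$ on $[0,T/2]$. On $(T/2,T]$ it extends to a moment sequence satisfying *all* the differential equations. Thus the entire past of these $N+2$ unknowns is compatible with two exact continuations whose consumption rates differ by the stated amount. The bound concerns this information. It does not restrict methods that use the law of $Y$ directly.

### 3.2 Informal arguments

The variable $1/Y$ has exponential tails, and polynomials of degree $N$ resolve its law near zero only down to scale $1/N$. The retained equations therefore lose track of paths once $\log Y$ exceeds about $\log N$.

To affect consumption, such a path must reach that level and then return. The cheapest way spends time $T/2$ on each leg, and each leg has probability about $\exp\{-(\log N)^2/(2\beta T)\}$. This explains the constant. The proof does not rely on this picture.

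### 3.3 Infinitely many equations

One might hope that, with all equations imposed, positivity and a growth condition would select $m^*$. The following construction rules out the natural conditions of this kind.

**Theorem 3.5.** *Let $\theta\notin\mathbb N$. Fix a nonempty open interval $\mathcal I\subset(0,T)$, an integer $\ell\ge0$, and $\varepsilon>0$. The infinite hierarchy has uncountably many smooth solutions such that:*

1. *$m_k=m_k^*$ outside $\mathcal I$, for all $k$;*
2. *$e^{-\varepsilon(k+1)}m_k^*\le m_k\le e^{\varepsilon(k+1)}m_k^*$ on $[0,T]$, for all $k$;*
3. *$(m_{k+i+j}(s))_{i,j=0}^{\ell}$ is positive definite for all $k\ge0$ and $s\in(0,T]$;*
4. *$\boldsymbol u^q$ is not an equilibrium.*

**Remark 3.6.** This does not conflict with the verification theorem of DDHS, which involves an auxiliary function $f(t,x,z,\tau)$. The hierarchy retains only the $z$-derivatives of $f$ at $z=0$. Theorem 3.5 shows that this step loses information needed for verification.

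## 4 Application: Truncation schemes

A truncation keeps $(H_0),\dots,(H_N)$ and prescribes $m_{N+1}$. The next result covers the choices $m_{N+1}=0$, $m_{N+1}=1$ and $m_{N+1}=m_N$, as well as every choice bounded uniformly in $N$.

**Theorem 4.1.** *Let $\theta\notin\mathbb N$ and $K\ge1$. There is a constant $C$ such that the following holds for all large $N$. If continuous $m_0,\dots,m_{N+1}$ satisfy $(H_0),\dots,(H_N)$ on $[0,S]\subset[0,T]$, with $m_{N+1}\le K(1+|m_N|)$ and $1/K\le q\le K$, then*

$$
S\le\frac{2\log N+C}{\beta N}.
$$

Such truncations cannot converge uniformly to $q_*$ on any fixed horizon, however short. A compactness argument that keeps $q$ in a compact subset of $(0,\infty)$ therefore needs a different closure. Here is one.

**Theorem 4.2.** *Close $(H_0),\dots,(H_N)$ by*

$$
\sum_{k=0}^{N+1}\binom{N+1}{k}\frac1{k!}\Big(-\frac{q^\rho}{\beta}\Big)^km_k=0.\tag{4.1}
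$$

*For all large $N$, the resulting system has a unique solution on $[0,T]$, and*

$$
\max_{[0,T]}|q-q_*|\le\exp\Big\{-\frac{(\log N)^2}{4\beta T}+C\log N\log\log N\Big\}.
$$

## 5 Conclusions and outlook

When the hierarchy does not terminate, it characterizes equilibrium consumption only together with a selection condition. The moment property is such a condition, and Theorem 3.2 gives the accuracy it provides at finite order. Hankel positivity of a fixed size is not sufficient.

Our estimates are asymptotic in $N$ for fixed parameters, and we have not computed the constants in the remainders. We also have not determined whether the exponent in Theorem 4.2 is sharp for the closure (4.1).

## Appendix A. Proofs

Throughout, $\Lambda=\log N$ and $N$ is large. Constants $C$ may change from line to line and do not depend on $N$ or on running indices. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$. For Laguerre polynomials we use

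$$
|L_j(w)|\le e^{w/2},\qquad |L_j^{(1)}(w)|\le(j+1)e^{w/2},\qquad w\ge0
$$

(Abramowitz and Stegun, 1964, 22.14.12–13).

### A.1 Proof of Proposition 2.1

We will need a general initial law. Let $s_0<T$, and let $Y_{s_0}>0$ be independent of the later increments of $B$. Suppose its law $\mu$ has finite moments of all real orders. For $s\ge s_0$, put $Y_s=I_{s_0,s}+Y_{s_0}\mathcal E_{s_0,s}$ and $M_k^{q,\mu}(s)=\mathbb E[Y_s^{\theta-k}]$.

**Lemma A.1.**

*(a) For $q,\tilde q$ with values in a fixed compact subset of $(0,\infty)$,*

$$
|M_k^{q,\mu}(s)-M_k^{\tilde q,\mu}(s)|\le C\int_{s_0}^s|q-\tilde q|,\qquad k=0,1.
$$

*(b) The equation $q^{1-\rho}=M_1^{q,\mu}/M_0^{q,\mu}$ has a unique continuous positive solution on $[s_0,T]$, and $q\asymp1$.*

*The constants depend on $\mu$ only through upper bounds on finitely many moments.*

*Proof.* Let $\mathcal E^0$ denote $\mathcal E$ with $q=0$, and set

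$$
\Xi=\max(Y_{s_0},Y_{s_0}^{-1})\sup_{s_0\le u\le s\le T}\max\big(\mathcal E^0_{u,s},1/\mathcal E^0_{u,s}\big).
$$

This variable has all moments and does not depend on $q$. Let $\bar y$ solve $\bar y'=q^\rho-\rho q\bar y$ with $\bar y(s_0)=1$. The formula for $Y$ gives

$$
\Xi^{-1}\bar y(s)\le Y_s\le\Xi\,\bar y(s).\tag{A.1}
$$

In the situation of (a), it also gives $|Y^q_s-Y^{\tilde q}_s|\le C\,\Xi\int_{s_0}^s|q-\tilde q|$. The mean value theorem proves (a).

By (a), the contraction principle gives a unique local solution in (b). It continues as long as $q$ stays in a compact subset of $(0,\infty)$. By (A.1), any solution satisfies $\chi:=q^{1-\rho}\bar y\asymp1$. Hence

$$
(1-\rho)\big(\bar y^{1/(1-\rho)}\big)'=\chi^{\rho/(1-\rho)}(1-\rho\chi)
$$

is bounded, so $\bar y\le C$. The logarithmic derivative of $(M_0^{q,\mu})^{1/\theta}$ is $(1-\rho)q-\eta\ge-\eta$, and $(M_0^{q,\mu})^{1/\theta}\asymp\bar y$ by (A.1). Thus $\bar y\ge C^{-1}$, and $q\asymp1$. ∎

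Taking $s_0=0$ and $\mu=\delta_1$ gives $q_*$.

Now fix any continuous $q>0$ and consider a deviation $\boldsymbol u$ from $\boldsymbol u^q$. Put $F_h(z,w)=(1-\alpha)^{-1}\mathbb E[(z+wY_{T-t-h})^\theta]$. Then

$$
J(t,x,\boldsymbol u_h)=\mathbb E\Big[F_h\Big(\int_t^{t+h}e^{-\delta(u-t)}c_u^\rho\,du,\;e^{-\delta h}X_{t+h}^\rho\Big)\Big].
$$

Admissibility bounds all positive and negative moments of wealth. Itô's formula therefore gives

$$
J(t,x,\boldsymbol u_h)=F_h(0,x^\rho)+hx^{1-\alpha}\Big[M_0^q\Big(r-\frac\delta\rho+\lambda\pi-\frac{\alpha\sigma^2\pi^2}2-\kappa\Big)+M_1^q\frac{\kappa^\rho}\rho\Big]+o(h),
$$

where $(\pi,\kappa x)=\boldsymbol u(t,x)$ and the $M_k^q$ are evaluated at $T-t$.

The first term does not depend on $\boldsymbol u$, and the expansion also applies to $\boldsymbol u=\boldsymbol u^q$. The bracket is uniquely maximized at $\pi=\hat\pi$ and $\kappa^{1-\rho}=M_1^q/M_0^q$. Every constant pair $(\pi,\kappa)$ with $\kappa>0$ is admissible, so the claim follows. ∎

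### A.2 Proof of Theorem 3.2: upper bound

Take a moment solution of order $N$. Let $S\le T$ be such that $q_*/2\le q\le2q_*$ on $[0,S]$. All constants below are uniform in the solution and in $S$.

Let $\nu_s$ be the image of $y^\theta\mu_s(dy)$ under $v=1/y$. Then $m_k(s)=\langle\nu_s,v^k\rangle$, and $\nu_0=\delta_1$ because $m_0(0)=m_1(0)=m_2(0)=1$. For polynomials $P$ of degree at most $N$, the equations say

$$
\frac d{ds}\langle\nu_s,P\rangle=\langle\nu_s,\mathcal L_sP\rangle,\qquad \mathcal L_s=(\beta v\partial_v+\eta+\rho q-q^\rho v)(v\partial_v-\theta).
$$

**Step 1: growth of moments.** By (2.1), $m_0\asymp1$. For $1\le k\le\theta$ we have $m_k\le1+m_0$. For $\max(\theta,0)<k\le N$, the inequality $m_{k+1}\ge m_k^2/m_{k-1}$ shows that $m_k'<0$ whenever $m_k>Ck\max_{[0,S]}m_{k-1}$. By induction,

$$
m_k\le C^{k+1}k!\qquad\text{on }[0,S],\quad k\le N.\tag{A.2}
$$

**Step 2: test functions.** Put $h=\Lambda^6/N$. Suppose $\varphi(s,v)$ and $\partial_s\varphi(s,v)$ are continuous, holomorphic in $\operatorname{Re}v>-h$, and bounded there by $e^{C\Lambda^2}(1+|v|)^C$. We claim that some $\Phi\in C^1[0,S]$ satisfies

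$$
|\Phi(s)-\langle\nu_s,\varphi\rangle|+|\Phi'(s)-\langle\nu_s,(\partial_s+\mathcal L_s)\varphi\rangle|\le e^{-\Lambda^3/C}.\tag{A.3}
$$

Let $R=R_0N$ for a large constant $R_0$. Expand $\varphi$ in the Chebyshev polynomials $\mathsf T_j(2v/R-1)$, and let $P$ be the partial sum of degree $N-2$.

The Bernstein ellipse of $[0,R]$ with parameter $\varrho=1+\sqrt{h/R}$ lies in $\{\operatorname{Re}v>-h,\ |v|\le2R\}$. The $j$th Chebyshev coefficient is at most $2\varrho^{-j}$ times the maximum modulus on that ellipse (Trefethen, 2013, Theorem 8.1). So the coefficients of $\varphi$ and $\partial_s\varphi$ are at most $e^{C\Lambda^2}\varrho^{-j}$.

We have $|\mathsf T_j^{(i)}|\le j^{2i}$ on $[-1,1]$. Factoring $\mathsf T_j$ gives $|\mathsf T_j^{(i)}(t)|\le j^i(2t+2)^j$ for $t\ge1$. Together with Cauchy's estimates for $\varphi$, this yields

$$
|\partial_s(\varphi-P)|+\sum_{i=0}^2|\partial_v^i(\varphi-P)|\le
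\begin{cases}e^{-\Lambda^3/C},&0\le v\le R,\\ e^{C\Lambda^2}(4v/R)^{N-2},&v>R.\end{cases}
$$

The coefficients of $\mathcal L_s$ are $O((1+v)^2)$. By (A.2), $\langle\nu_s,(1+v)^2(4v/R)^{N-2}\rangle\le e^{-N}$ if $R_0$ is large. Hence $\Phi(s)=\langle\nu_s,P(s,\cdot)\rangle$ satisfies (A.3).

**Step 3: mass near zero.** Put $n=\lceil\Lambda/(\beta T)\rceil$ and $\psi(v)=(v+2h)^{-n}$. For $v>0$,

$$
(1+v)^2\psi\le4(\psi+1),\qquad \mathcal L_s\psi\le\big(\beta n^2+Cn(1+v)\big)\psi\le(\beta n^2+Cn)(\psi+1).
$$

Step 2 and Gronwall's inequality give

$$
\langle\nu_s,(1+v)^2\psi\rangle\le e^{\beta n^2s+Cn}.\tag{A.4}
$$

**Step 4: smoothing the backward solution.** Fix $k\in\{0,1\}$. Write $I=I_{s,S}$ and $\mathcal E=\mathcal E_{s,S}$, and define

$$
U(s,v)=\mathbb E\big[v^k(vI+\mathcal E)^{\theta-k}\big]=v^\theta\,\mathbb E\big[Y_S^{\theta-k}\mid Y_s=1/v\big].
$$

Kolmogorov's backward equation for $Y$ reads $(\partial_s+\mathcal L_s)U=0$. Also $U(S,v)=v^k$ and $U(0,1)=M_k^q(S)$.

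For $\operatorname{Re}v>0$ we have $\mathcal E\le|vI+\mathcal E|\le(1+|v|)(I+\mathcal E)$. So $U$, its first two $v$-derivatives, and $\partial_sU=-\mathcal L_sU$ extend holomorphically to that half-plane, with bound $C(1+|v|)^C$.

For $v>0$ and integers $\max(\theta,2)\le l\le j$, differentiation and the inequality $vI\le vI+\mathcal E$ give

$$
v^{j-l}|\partial_v^jU|\le(Cj)^{j+1}\,\mathbb E[I^{l-k}\mathcal E^{\theta-l}]\le(Cj)^{j+1}e^{\beta l^2(S-s)+Cl}.\tag{A.5}
$$

The last step applies Jensen's inequality to $I/\mathcal E=\int_s^Sq^\rho\mathcal E_{s,u}^{-1}du$ and then uses lognormal moments.

Let $\Delta f(v)=f(v)-f(v+h)$. If $|f^{(n)}|\le\Theta$ and $v^n|f^{(2n)}|\le\Theta$ on $(0,\infty)$, then

$$
|\Delta^{2n}f(v)|\le\Theta\min\{(2h)^n,h^{2n}v^{-n}\}\le6^n\Theta h^{2n}\psi(v).\tag{A.6}
$$

By (A.5) with $n-1\le l\le n+2$, this applies to $f=U,\partial_vU,\partial_v^2U$ and $\mathcal L_sU$, with

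$$
\Theta=\exp\{\beta n^2(S-s)+C\Lambda\log\Lambda\}.
$$

For the last of these functions, note that $\partial_v^j\mathcal L_sU$ is a combination of $v^i\partial_v^{j+i}U$ and $v^i\partial_v^{j+i-1}U$, $0\le i\le2$, with coefficients $O(j^2)$.

Now set $\varphi=U-\Delta^{2n}U$. This is a combination of the shifts $U(s,v+jh)$ with $1\le j\le2n$, so Step 2 applies to it. Moreover $\varphi(S,v)=v^k$, and

$$
(\partial_s+\mathcal L_s)\varphi=\Delta^{2n}\mathcal L_sU-\mathcal L_s\Delta^{2n}U .
$$

We integrate $\Phi'$ using (A.4) and (A.6). The same bound (A.6) controls $\varphi(0,1)-U(0,1)$. We obtain

$$
|m_k(S)-M_k^q(S)|\le h^{2n}e^{\beta n^2T+C\Lambda\log\Lambda}+Ce^{-\Lambda^3/C}\le\varepsilon_N,
$$

where $\varepsilon_N=\exp\{-\Lambda^2/(\beta T)+C\Lambda\log\Lambda\}$.

**Step 5: feedback.** Lemma A.1(a) now yields

$$
|q(S)-q_*(S)|\le C\varepsilon_N+C\int_0^S|q-q_*| .
$$

By Gronwall's inequality, $|q-q_*|\le C\varepsilon_N$ until $q$ leaves $[q_*/2,2q_*]$. For large $N$ it therefore never leaves, and $e_N\le C\varepsilon_N$. ∎

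### A.3 Proof of Theorem 3.2: lower bound

Put $\tau=T/2$. Let $\mu^*$ be the law of $Y_\tau$ under $q_*$, and let $\nu^*$ be the image of $y^\theta\mu^*(dy)$ under $v=1/y$.

**Step 1: a density bound.** We show that $\nu^*$ has a density satisfying

$$
\frac{d\nu^*}{dv}\ge\exp\Big\{-\frac{\Lambda^2}{2\beta T}-C\Lambda-C_1v\Big\},\qquad v\ge1/N.\tag{A.7}
$$

Write $Y_\tau=\int_{[0,\tau]}e^{b(u)}\kappa(du)$ with $b(u)=\sqrt{2\beta}(B_\tau-B_{\tau-u})$. The deterministic measure $\kappa$ consists of a density $\asymp1$ and a positive atom at $\tau$.

Take a smooth $\phi$ with $\phi(0)=0$ and $\phi>0$ on $(0,\tau]$. Gaussian projection gives $b=\zeta\phi+b^\perp$, where $\zeta$ is centered normal with variance $2\beta/\int_0^\tau\phi'^2$ and is independent of $b^\perp$. Since $\phi^2\le\tau\int_0^\tau\phi'^2$, there is a constant $C_0$, independent of $\phi$, such that the event $\{\max|b^\perp|\le C_0\}$ has probability at least $1/2$.

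Given $b^\perp$, the map $\zeta\mapsto\log Y_\tau$ is an increasing bijection of $\mathbb R$ with derivative in $(0,\max\phi]$. So the conditional density of $\log Y_\tau$ at $-\log v$ is at least the density of $\zeta$ at the preimage $\zeta_v$, divided by $\max\phi$. We bound $\zeta_v$ on the event above.

*Case $v\le1$.* Take $\phi(u)=u/\tau$, so that $\zeta$ has variance $\beta T$. The atom gives $\log Y_\tau\ge\zeta-C$, while $Y_\tau<1$ for $\zeta\le-C$. Hence $|\zeta_v|\le\log(1/v)+C$.

*Case $v\ge1$.* Take $\phi(u)=\log(1+vu)$, so that $\zeta$ has variance $\asymp1/v$. Now $Y_\tau\asymp\int(1+vu)^\zeta\kappa(du)$. This is at most $C/(|\zeta|v)$ for $\zeta\le-2$, and at least $C^{-1}(1+\tau)^\zeta$ for $\zeta\ge0$. Hence $|\zeta_v|\le C$.

Multiplying the resulting density bounds by $v^{-\theta-1}$ proves (A.7).

**Step 2: an invisible perturbation.** Let $n=N+2$ and

$$
g(w)=\frac1{n!}\frac{d^n}{dw^n}\big(w^{n+1}e^{-w}\big)=we^{-w}L_n^{(1)}(w),\qquad g'(w)=(n+1)e^{-w}L_{n+1}(w).
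$$

Put $K=4C_1$ and $v(w)=1/N+w/K$. Define a signed measure $\omega$ on $[1/N,\infty)$ by

$$
\langle\omega,f\rangle=\int_0^\infty(\theta f-vf')\big(v(w)\big)\,g(w)\,dw .
$$

It annihilates $v^\theta$ and all polynomials of degree at most $N+1$. Integration by parts shows that its density is $K[(\theta+1)g(w)+Kvg'(w)]$, which is at most $CNe^{-C_1v}$ in absolute value.

By (A.7), we have $\epsilon|\omega|\le\nu^*$ for some

$$
\epsilon=\exp\{-\Lambda^2/(2\beta T)-C\Lambda\}.
$$

Let $\tilde\mu$ be the image of $v^\theta(\nu^*+\epsilon\omega)$ under $y=1/v$. It is a probability measure with $\tilde\mu\le2\mu^*$. Its moments of order $\theta-k$ agree with those of $\mu^*$ for $0\le k\le N+1$.

Follow $m^*$ on $[0,\tau]$. On $[\tau,T]$, follow the solution given by Lemma A.1(b) with initial law $\tilde\mu$. The functions $m_0,\dots,m_{N+1}$ are continuous at $\tau$, so $(H_0),\dots,(H_N)$ hold there too. We obtain a moment solution of order $N$, with $q\asymp1$ uniformly in $N$.

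Let $D=\max|q-q_*|$ and $U(v)=\mathbb E[(vI+\mathcal E)^\theta]$, where $I=I_{\tau,T}$ and $\mathcal E=\mathcal E_{\tau,T}$ are computed with $q_*$. By (2.1), $m_0(T)=m_0^*(T)+O(D)$. By Lemma A.1(a),

$$
m_0(T)=M_0^{q_*,\tilde\mu}(T)+O(D)=m_0^*(T)+\epsilon\langle\omega,U\rangle+O(D).
$$

Therefore

$$
e_N\ge D\ge C^{-1}\epsilon\,|\langle\omega,U\rangle|.\tag{A.8}
$$

**Step 3: its effect.** We have $(\theta-v\partial_v)(vI+\mathcal E)^\theta=\theta\mathcal E(vI+\mathcal E)^{\theta-1}$. Integrating by parts $n$ times gives

$$
\langle\omega,U\rangle=\theta\prod_{j=1}^n\Big(1-\frac\theta j\Big)\,
\mathbb E\int_0^\infty\mathcal E\,\big(v(w)I+\mathcal E\big)^{\theta-1}\Big(\frac{w}{w+K/N+K\mathcal E/I}\Big)^nwe^{-w}\,dw .
$$

The integrand is positive. Because $\theta\notin\mathbb N\cup\{0\}$, the prefactor has absolute value at least $N^{-C}$.

Consider the event

$$
\big|\sqrt{2\beta}(B_T-B_{T-u})+\Lambda u/\tau\big|\le2\qquad\text{for all }u\in[0,\tau].
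$$

By independence of the Brownian endpoint and bridge, its probability is at least $\exp\{-\Lambda^2/(2\beta T)-C\Lambda\}$. On this event $\mathcal E\asymp1/N$ and $I\asymp1/\Lambda$, so the integrand is at least $e^{-C\Lambda}$ for $w\in[1,2]$.

Substituting in (A.8) gives $e_N\ge\exp\{-\Lambda^2/(\beta T)-C\Lambda\}$. ∎

### A.4 A change of coordinates

The proofs of Theorems 3.5 and 4.2 use the variables

$$
a_k=\beta^{-k}q^{\rho(k-\theta)}m_k,\qquad \gamma=\frac{\eta+\rho q+\rho q'/q}{\beta},\qquad d_j=\sum_{k=0}^j(-1)^k\binom jk\frac{a_k}{k!}.
$$

Then $q=\beta a_1/a_0$, and $(H_k)$ becomes

$$
a_k'=\beta(k-\theta)\big[(k+\gamma)a_k-a_{k+1}\big].\tag{A.9}
$$

Computing $q'/q$ from the cases $k=0,1$ gives

$$
(1-\rho)\gamma=\eta/\beta+\rho(1-\theta)\big(1+a_1/a_0-a_2/a_1\big).
$$

So $\gamma$ is a rational function of $d_0,d_1,d_2$, regular where $a_0,a_1>0$.

The binomial transform $(b_k)\mapsto(\hat b_j)$, where $\hat b_j=\sum_k(-1)^k\binom jkb_k$, sends $kb_k$ to $j(\hat b_j-\hat b_{j-1})$ and $b_k-b_{k+1}$ to $\hat b_{j+1}$. Applying it to $b_k=a_k/k!$ turns (A.9) into

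$$
d_j'=(\mathcal G_\gamma d)_j:=\beta\big[(j-\theta)(j+1)(d_{j+1}-d_j)+j(j-\gamma)(d_{j-1}-d_j)-\theta\gamma d_j\big].\tag{A.10}
$$

The equations for $j\le N$ use only $(H_0),\dots,(H_N)$. Stars denote these variables for $m^*$.

**Lemma A.2.** *The $d_j^*(s)$ are bounded uniformly in $j$ and $s$, and $q_*$ is real analytic on $(0,T)$.*

*Proof.* With $V=q_*^\rho/(\beta Y)$ we have $a_k^*=\beta^{-\theta}\mathbb E[V^{k-\theta}]$ and $d_j^*=\beta^{-\theta}\mathbb E[V^{-\theta}L_j(V)]$. The argument for (A.2), applied to (A.9), gives $\max a_k^*\le(k+C)\max a_{k-1}^*$ for large $k$. Thus $a_k^*\le C(k+1)^Ck!$, and

$$
|d_j^*|\le\beta^{-\theta}\mathbb E[V^{-\theta}e^{V/2}]=\sum_k\frac{a_k^*}{2^kk!}\le C .
$$

Let $\mathbb H$ be the Hilbert space with norm $\|d\|^2=\sum(j+1)^{-6}d_j^2$. Let $\mathbb A\ge0$ be the self-adjoint operator of the closed form $\beta\sum(j+1)^{-4}(d_{j+1}-d_j)^2$, taken on its maximal domain $\mathbb H^{1/2}$. Summation by parts shows that bounded sequences belong to $D(\mathbb A)$, with

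$$
-(\mathbb Ad)_j=\beta(j+1)^2(d_{j+1}-d_j)+\beta(j+1)^6j^{-4}(d_{j-1}-d_j).
$$

The second term is absent for $j=0$.

These coefficients differ from those in (A.10) by $O(j+1)$. Hence (A.10) has the form

$$
d'+\mathbb Ad=F_0d+\gamma(d)F_1d,
$$

with bounded linear maps $F_0,F_1:\mathbb H^{1/2}\to\mathbb H$. By dominated convergence, $d^*$ is a solution in $C^1([0,T];\mathbb H)\cap C([0,T];D(\mathbb A))$.

If $\mathbb A$ is sectorial and $F$ is analytic from an open subset of $\mathbb H^{1/2}$ to $\mathbb H$, then solutions of $d'+\mathbb Ad=F(d)$ are analytic at positive times (Henry, 1981, Corollary 3.4.6). This applies here, and $q_*=\beta(d_0^*-d_1^*)/d_0^*$. ∎

### A.5 Proof of Theorem 3.5

**Step 1: construction.** Fix $[s_1,s_2]\subset\mathcal I$ with $s_1<s_2$. Let $\phi\ne0$ be a function of Gevrey order $5/4$ with $\int\phi=0$. Its support lies in a compact subinterval $\mathcal I_1\subset[s_1,s_2]$, chosen in Step 3.

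For small $\xi$, put $q=q_*+\xi\phi$. Define $m_0$ by (2.1), set $m_1=q^{1-\rho}m_0$, and solve $(H_k)$ successively for $m_{k+1}$. This is possible because $k\ne\theta$. The resulting functions equal $m_k^*$ outside $\mathcal I_1$, so the initial conditions hold. This gives property 1. Proposition 2.1 gives property 4 for $\xi\ne0$. It remains to prove properties 2 and 3 for all small $\xi$.

**Step 2: estimates uniform in $k$.** We use Ovsyannikov's method of a scale of norms. The norms

$$
\|f\|_R=\sum_{j\ge0}R^j(j!)^{-3/2}\max_{[s_1,s_2]}|f^{(j)}|
$$

are submultiplicative, and

$$
\|f'\|_{R'}\le C(R-R')^{-3/2}\|f\|_R,\qquad 1\le R'<R\le3 .
$$

They are finite for $\phi$ and for analytic functions. By Lemma A.2 and power series in $\xi$, each of $\gamma,\gamma',a_0,a_1,\dots$ depends continuously on small $\xi$ in the norm $\|\cdot\|_2$.

Fix an integer $k_0>2|\theta|+2\|\gamma^*\|_2+2$. For $k\ge k_0$, set

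$$
P_k=\prod_{i=k_0}^{k-1}(i+\gamma),\qquad w_k=\frac{a_k}{P_k},\qquad p_k=\frac{P_k'}{P_k},\qquad \chi_k=\beta(k-\theta)(k+\gamma).
$$

Then (A.9) reads

$$
w_{k+1}=w_k+\mathcal R_kw_k,\qquad \mathcal R_kf=-(f'+p_kf)/\chi_k.\tag{A.11}
$$

Since $\|p_k\|_2\le C\log k$ and $\|1/\chi_k\|_2\le Ck^{-2}$,

$$
\|\mathcal R_kf\|_{R'}\le Ck^{-7/4}(R-R')^{-3/2}\|f\|_R,\qquad1\le R'<R\le2 .
$$

Expand $w_k$ as the sum of the terms $\mathcal R_{k_i}\cdots\mathcal R_{k_1}w_{k_0}$ over $i\ge0$ and $k_0\le k_1<\dots<k_i<k$. Dividing $[1,2]$ into $i\ge1$ equal steps bounds the $\|\cdot\|_1$-norm of such a term by $C^ii^{3i/2}(k_1\cdots k_i)^{-7/4}$. With $t=i^{7/4}$,

$$
\sum_{k_1<\dots<k_i}(k_1\cdots k_i)^{-7/4}\le t^{-i}\prod_{k\ge1}(1+tk^{-7/4})\le t^{-i}e^{Ct^{4/7}}=C^ii^{-7i/4}.
$$

So the full expansion has a summable majorant independent of $\xi$, and each of its terms is continuous in $\xi$. Consequently, in the norm $\|\cdot\|_1$:

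- the $w_k$ are bounded uniformly in $k$ and small $\xi$;
- $w_k$ converges to a limit $w_\infty$ as $k\to\infty$;
- $\sup_k\|w_k-w_k^*\|_1\to0$ as $\xi\to0$.

**Step 3: the limit is not zero.** Here $\xi=0$, so nothing depends on $\phi$. Suppose $w_\infty^*\equiv0$ on $[s_1,s_2]$. Fix a large $k$, and for $j\ge k$ put

$$
u_j=\max_{s\in[s_1,s_2]}e^{k^{3/2}(s_2-s)}w_j^*(s).
$$

Then $u_j\to0$ as $j\to\infty$. If the maximum is attained at $s_2$, then $u_j\le C$. Otherwise $(w_j^*)'\le k^{3/2}w_j^*$ at the maximizer, and there (A.11) gives

$$
w_{j+1}^*\ge\big(1-(k^{3/2}+p_j)/\chi_j\big)w_j^* .
$$

In both cases,

$$
u_j\le\max\big\{C,\;e^{C(k^{3/2}+\log j)/j^2}u_{j+1}\big\}.
$$

Iterating gives $u_k\le Ce^{C\sqrt k}$. Since $P_k\le e^{Ck\log k}$, it follows that $a_k^*(s_1)\le e^{-k^{3/2}/C}$ for large $k$. This contradicts Jensen's inequality $a_k^*\ge a_0^*(a_1^*/a_0^*)^k$.

We can thus choose $\mathcal I_1$, with nonempty interior, on which $w_\infty^*>0$. By Step 2, $w_k\asymp1$ on $\mathcal I_1$ for small $\xi$, and $w_k/w_k^*\to1$ there uniformly in $k$ as $\xi\to0$. Property 2 now follows from $m_k=\beta^kq^{\rho(\theta-k)}P_kw_k$ for $k\ge k_0$, and from continuity for $k<k_0$.

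**Step 4: Hankel matrices.** For $s>0$, the Hankel matrices of $m^*(s)$ are positive definite, because $Y_s$ has infinite support. So we need only consider $s\in\mathcal I_1$. By diagonal scaling, we may replace $m$ by $a$.

Let $\nabla$ be the forward difference in $k$. The $i$th differences of $1/\chi_k$ and $p_k/\chi_k$ are $O(k^{-1-i})$ in every $C^p[s_1,s_2]$-norm. Induction on $i$ in (A.11), using the discrete Leibniz rule, gives $\nabla^iw_k=O(k^{-i})$ in every such norm, uniformly in small $\xi$.

Define a linear functional on polynomials by $\mathcal M_k(v^i)=a_{k+i}/a_k$. Let $G$ have the gamma law with shape $k+\gamma$ and unit scale, so that $\mathbb E[G^i]=P_{k+i}/P_k$. Newton's formula $w_{k+i}=\sum_l\binom il\nabla^lw_k$ gives

$$
\mathcal M_k(f)=\sum_{l\ge0}\frac{\nabla^lw_k}{l!\,w_k}\,\mathbb E\big[G^lf^{(l)}(G)\big].
$$

Take $f(v)=((v-k)/\sqrt k)^i$ with $i\le2\ell$. The term $l=0$ tends to the $i$th standard normal moment. Each other term is $O(k^{-l/2})$.

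Thus the matrix of $(f,g)\mapsto\mathcal M_k(fg)$, in the basis $((v-k)/\sqrt k)^i$ with $0\le i\le\ell$, tends to a positive definite matrix. The convergence is uniform in $s\in\mathcal I_1$ and small $\xi$. This proves property 3 for all $k$ above a threshold independent of $\xi$. The finitely many remaining $k$ follow by continuity as $\xi\to0$. ∎

### A.6 Proof of Theorem 4.1

Put $\Gamma_k(s)=(k-\theta)\int_0^s(\beta k+\eta+\rho q)$ and $u_k=e^{-\Gamma_k}m_k$. Then

$$
u_k'=-g_ku_{k+1},\qquad g_k=(k-\theta)q^\rho e^{\Gamma_{k+1}-\Gamma_k},\qquad |g_k(s)|\ge C^{-1}(k+1)e^{2\beta ks}.
$$

For large $N$, the assumption on $m_{N+1}$ gives $m_N'>0$ whenever $m_N\ge1$. Hence $m_N\ge1$ and $m_{N+1}\le2Km_N$ throughout. It follows that $u_N'\ge-CNu_N$, so $u_N\ge b_N:=e^{-CN}$.

By Rolle's theorem, $u_k$ has at most $N-k$ zeros. So each $u_k$ with $k<N$ has at most $N$ intervals of monotonicity.

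We may assume $S\ge1/N$ and work on $[S-1/N,S]$. Define $b_k=b_{k+1}\min|g_k|/(4N^3)$, with the minimum taken over this interval. On each interval of monotonicity of $u_k$, the set $\{|u_k|<b_k,\ |u_{k+1}|\ge b_{k+1}\}$ has measure at most

$$
\frac{2b_k}{b_{k+1}\min|g_k|}=\frac1{2N^3}.
$$

Summing over these intervals and over $k$ shows that $\{|u_0|<b_0\}$ has measure at most $1/(2N)$. Hence $|u_0|\ge b_0$ somewhere. By (2.1), $|u_0|\le C$, so

$$
C\ge\log b_0\ge\beta N(N-1)(S-1/N)+\log N!-3N\log N-CN .
$$

This gives $\beta NS\le2\log N+C$. ∎

### A.7 Proof of Theorem 4.2

The closed system has a smooth right-hand side where $m_0,m_1>0$, so it has a unique local solution. Condition (4.1) says that $d_{N+1}=0$.

Put $z=d-d^*$. Then $z_j(0)=0$ for $j\le N$, and $|z_{N+1}|\le C_0$ by Lemma A.2. For $j\le N$,

$$
z_j'=(\mathcal G_\gamma z)_j+\beta(\gamma-\gamma^*)\big[j(d_j^*-d_{j-1}^*)-\theta d_j^*\big].\tag{A.12}
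$$

Let $p=\Lambda/(2\beta T)$ and $\phi_j=(1+j/p^2)^p$, and define

$$
Z(s)=\max\Big\{\frac{C_0}{\phi_{N+1}},\;\max_{j\le N}\frac{|z_j(s)|}{\phi_j}\Big\}.
$$

While $Z$ is below a small fixed constant, $|q-q_*|+|\gamma-\gamma^*|\le CZ$. Since $\phi_j\ge(j+1)/p$, the last term of (A.12) is then at most $CpZ\phi_j$ in absolute value.

With $t=1/(j+p^2)$ we have $\phi_{j\pm1}/\phi_j=(1\pm t)^p$. Both off-diagonal coefficients of $\mathcal G_\gamma$ equal $\beta j^2+O(j+1)$. Therefore

$$
\frac{(\mathcal G_\gamma\phi)_j}{\phi_j}\le\beta j^2\big[(1+t)^p+(1-t)^p-2\big]+C(j+1)pt+C\le\beta p^2+Cp .
$$

Consider an index $j\le N$ with $|z_j|=Z\phi_j$. If $j$ exceeds a fixed threshold, both off-diagonal coefficients are nonnegative, so

$$
\operatorname{sgn}(z_j)(\mathcal G_\gamma z)_j\le Z(\mathcal G_\gamma\phi)_j .
$$

Below that threshold, $|(\mathcal G_\gamma z)_j|\le CZ$ directly. Hence the upper right derivative of $Z$ is at most $(\beta p^2+Cp)Z$, and

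$$
Z(s)\le C_0\,(p^2/N)^p\,e^{(\beta p^2+Cp)T}\le\exp\Big\{-\frac{\Lambda^2}{4\beta T}+C\Lambda\log\Lambda\Big\}.
$$

For large $N$ this stays below the fixed constant. Thus $m_0$ and $m_1$ stay away from zero, and all unknowns stay bounded. The solution extends to $[0,T]$ and satisfies the stated estimate. ∎
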